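# What Should a Transient Memory Forget? Optimal Eviction for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learning agent with finite memory must discard some of what it has learned. Anand & Precup (2026) store the transient value function in a hash table and evict the least recently used (LRU) entry of a full bin. LRU is optimally competitive for ordinary caches. A lost value, however, cannot be fetched again: it must be relearned, and meanwhile bootstrapping spreads its error. We ask which entry a temporal-difference table should evict, comparing an online table with $k$ slots per bin to a clairvoyant table with $h$. We give a rule that forgets at most $k/(k-h+1)$ times as much value when the corrections have one sign, and at most $k/(k-2h+2)$ times as much in general if $k\ge 2h-1$. The first constant is optimal among deterministic rules for every step size and discount factor, and the second as the discount factor tends to one. With fewer than $2h-1$ slots, no rule for general corrections, even a randomized one, has a ratio independent of the discount factor. Finally, we show that LRU loses a factor proportional to the learning horizon.

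## 1 Introduction

The permanent–transient decomposition [2] writes a value estimate as a slowly learned baseline plus a quickly learned correction. To scale it, Anand and Precup [1] keep the correction in a non-parametric table. Observations are hashed to bins, each bin has a fixed number of slots, and LRU makes room for new entries. Episodic control also evicts by recency [3, 4].

Recency is a sensible criterion when every miss costs the same and is repaired at once. Neither holds under temporal-difference (TD) learning. An entry is built up over many visits, from entries that may themselves have been evicted. The cost of an eviction therefore depends on the earlier evictions. *Can an online table nevertheless forget almost as little as one that knows the future, and how much extra memory does it need?*

We answer this question for arbitrary trajectories, with no Markov or stationarity assumption. Let $\alpha$ be the transient step size, $\gamma$ the discount factor, and
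$$H=\frac{1}{\alpha(1-\gamma)}$$
the *learning horizon*. We make three contributions:

- We prove a conservation law for tabular TD, which converts the amount forgotten into prediction error at the rate $H$.
- We introduce an eviction rule and prove matching lower bounds. Corrections of one sign give the classical paging ratio. Corrections of both signs give a different ratio, with a threshold at twice the memory.
- We determine the ratio of LRU up to a change of one in a denominator. To achieve ratio two when all corrections are equal, LRU needs about $(h-1)(H+1)$ slots, whereas our rule needs $2h-2$.

## 2 Background

**Bounded value tables.** Agostinelli et al. [5] compare eviction by recency, reward and surprise experimentally. We know of no competitive analysis of eviction from a table that bootstraps. Worst-case analysis of TD without a memory limit goes back to Schapire and Warmuth [6], and [7] studies tabular TD through the absolute Bellman error. For supervised learning on a memory budget, see [8].

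**Paging.** Sleator and Tarjan [9] showed that LRU with $k$ slots is $k/(k-h+1)$-competitive against $h$ slots, and that no deterministic rule does better. Young's GreedyDual and Landlord algorithms [10, 11] attain this ratio when pages have given retrieval costs. Weighted paging is the case $\alpha=1$, $\gamma=0$ of our problem, and these are the closest earlier results. We borrow Young's device of charging rent against a credit. Related devices are the decrement step of Misra and Gries [12] and truncated gradient descent [13]. Our credits are signed and are themselves learned by TD.

**Satisfiability and server problems.** Our signed lower bound uses a game related to the generalized $k$-server problem [14, 15]. Its threshold parallels a known fact about satisfiability: a solution is easy to find if some assignment satisfies half the literals of every clause, and hard below one half [16, 17]. The repeated merging in the proof is in the spirit of lower bounds for online recoloring [18].

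## 3 Forgetting in a Transient Table

We isolate the eviction mechanism of [1]. We use one table, no mixing between slots ($\rho=1$ in their notation), and new entries initialized to zero rather than to the bin average.

**The table.** Fix $\alpha\in(0,1]$ and $\gamma\in[0,1)$. States are hashed to $B$ bins with $k$ slots each, and infinitely many states map to each bin. The estimate is $V^{(PT)}=V^{(P)}+w$, where $w(s)=0$ unless $s$ is resident. The *input* at time $t$ is the TD error of the permanent value function,
$$g_t=R_{t+1}+\gamma V^{(P)}(S_{t+1})-V^{(P)}(S_t).$$
Initially only $S_0$ is resident, with value zero. Each step $t=0,\dots,n-1$ has two parts.

1. **Put.** If $S_{t+1}$ is not resident, insert it with value zero. If its bin is full, first evict a resident of that bin other than $S_t$.
2. **Update.** Set
$$w(S_t)\leftarrow(1-\alpha)w(S_t)+\alpha\gamma\,w(S_{t+1})+\alpha g_t.\tag{1}$$

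We write $w_t$ for the table at the start of step $t$. Inputs are *one-sided* if all $g_t\ge0$ or all $g_t\le0$. This happens, for example, when $V^{(P)}$ is exact for a deterministic task whose rewards then only fall. Inputs are *uniform* if $g_t=1-\gamma$ for all $t$.

**Forgetting.** A *schedule* is a sequence of eviction choices, and a *rule* makes these choices online. The *forgetting* $F$ of a schedule is the sum of $|w(s)|$ over its evictions.

Evicting an entry of value $x$ has the same effect on all predictions as subtracting $x/\alpha$ from the reward at its last update, since the entry is not read in between. A bounded table thus behaves exactly like an unbounded one whose rewards have been corrupted by a total of $F/\alpha$.

**Competitive ratio.** Let $2\le h\le k$. Let $F_h^*$ be the least forgetting of any schedule with $h$ slots per bin, on the same states and inputs. A rule is *$c$-competitive* if, for every $B$, all sequences satisfy $F\le cF_h^*+O(1)$. The additive term may depend on the parameters, on $B$ and on a bound for $|g_t|$, but not on the sequence. For randomized rules, the sequence is fixed in advance and $F$ is replaced by its expectation.

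**Prediction error.** Let $v$ be the true value function and $e=v-V^{(P)}$. Run the table with the same rewards and evictions twice, once on top of $v$ and once on top of $V^{(P)}$. Let $u_t$ be the first overall estimate minus the second, and define
$$E(e)=\sum_{t<n}|u_t(S_t)|,\qquad U=\sup_{\|e\|_\infty\le1}E(e).$$
Thus $E(e)$ is the error inherited from the permanent component, and $U$ is its worst case. Call the rewards *noise-free* if $R_{t+1}=v(S_t)-\gamma v(S_{t+1})$. The first run then always predicts $v$, so $E(e)$ is the total absolute prediction error.

**The credit rule.** In place of an age, each slot stores a real *credit* $z(s)$. Credits start at zero and follow the same update (1) as the values, and we set $z(s)=0$ for absent states. When an eviction is needed, let $C$ be the set of eligible residents, and:

1. compute the *rent* $\Delta=\min_{s\in C}|z(s)|$;
2. move every credit in $C$ towards zero by $\Delta$;
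3. evict a member of $C$ whose credit is now zero.

Rent is taken only from the credits. The surviving values $w$ are unchanged.

## 4 Illustrations

**The cost of one eviction.** Consider a noise-free cycle on which the table is exact, and erase one entry of value 1. If $\gamma=0$, successive visits to that state incur errors $1,1-\alpha,(1-\alpha)^2,\dots$, which sum to $1/\alpha$. If $\alpha=1$, one visit repairs the entry, but its predecessor has already copied the error. The error moves backwards by one state per lap, and sums to $1/(1-\gamma)$. Both totals equal $H$, and Lemma A.2 explains why.

**Recency against credit.** Take $\alpha=1$, $k\ge3$, and a noise-free cycle of more than $k$ states in one bin. Suppose $V^{(P)}$ is wrong by 1 at the starting state and exact elsewhere. LRU evicts the correction before each return and makes an error on every lap. Under the credit rule all other credits are zero, so the correction stays and the total error is 1.

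## 5 Theoretical results

**Theorem 5.1 (Main result).** *Let $2\le h\le k$, $\alpha\in(0,1]$ and $\gamma\in[0,1)$.*

*(a) On one-sided inputs, the credit rule satisfies*
$$F\le\frac{k}{k-h+1}\,F_h^*.$$
*No deterministic rule has a smaller competitive ratio, even on uniform inputs.*

*(b) On arbitrary inputs, if $k\ge2h-1$, the credit rule satisfies*
$$F\le\frac{k}{k-2h+2}\,F_h^*.$$

*(c) Let $\gamma>0$. On arbitrary inputs, every deterministic rule has competitive ratio at least*
$$\left[(1-\gamma^2)(k-h+1)+\gamma^2\,\frac{(k-2h+2)^+}{k}\right]^{-1}.$$
*If $k\le2h-2$, every randomized rule has competitive ratio at least $1/\big(k2^k(1-\gamma^2)\big)$.*

For every fixed step size, the best deterministic ratio valid at all discount factors is therefore exactly $k/(k-2h+2)$ if $k\ge2h-1$, and infinite otherwise.

*Proof.* The details are in the Appendix. Along any trajectory, a TD update does not expand a slightly reweighted $\ell_1$ norm (Lemma A.2). We use this norm to compare the credits with the clairvoyant table. Rent reduces the distance on at least $k-h+1$ entries. It may increase the distance on at most $h-1$ others, and for one-sided inputs this increase can be ignored. This gives the upper bounds (Lemma A.4).

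The lower bound in (a) reduces to paging (Lemma A.5). For (c), bootstrapping carries the consequence of an eviction into other bins, where it forces further evictions. Each transfer shrinks the values by a factor of about $\gamma^2$, so the online table pays many times for one choice of the clairvoyant table (Lemmas A.6–A.8). ∎

Uniform inputs are the analogue of unweighted paging, for which LRU is optimal. This optimality does not survive learning.

**Theorem 5.2.** *On uniform inputs, the competitive ratio of LRU satisfies*
$$1+\frac{(h-1)H}{k-h+2}\ \le\ c_{\mathrm{LRU}}\ \le\ 1+\frac{(h-1)H}{k-h+1}.$$

*Proof.* See Appendix A.4. ∎

For example, take $k=32$ and $\gamma=0.99$, as in the Craftax experiments of [1], with $\alpha=1$ and $h=17$. The credit rule has ratio 2, and LRU has ratio above 95.

**Corollary 5.3.** *Consider trajectories with $S_{t+1}\ne S_t$ for all $t$.*

*(a) Suppose the rewards are noise-free, $0\le e\le1$ and $g_t\ge0$. The total prediction error of the credit rule is at most $k/(k-h+1)$ times that of any schedule with $h$ slots, plus $O(1)$.*

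*(b) For arbitrary rewards, the same bound holds for $U$ if the credits are given the input $1-\gamma$. The ratio of LRU for $U$ obeys the bounds of Theorem 5.2. In (a) and (b), no deterministic rule achieves a smaller constant.*

*(c) For arbitrary rewards, suppose $e$ has fewer than $k/2$ nonzero entries in each bin, of any signs. With the true inputs $g_t$, the credits are themselves accurate corrections:*
$$\sum_{t<n}\big|(V^{(P)}+z_t-v)(S_t)\big|\le H\|e\|_1+\frac1{1-\gamma}\sum_{t<n}\big|R_{t+1}+\gamma v(S_{t+1})-v(S_t)\big|.$$

*Proof.* See Appendix A.5. ∎

## 6 Discussion and Conclusion

A bootstrapping table can forget nearly as little as a clairvoyant one, using one extra number per slot. The guarantee does not depend on the step size, the discount factor or the number of states. It requires twice the memory when corrections take both signs, and recency does not provide it even when all corrections are equal.

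The upper bounds in Theorem 5.1 allow a changing permanent component, which only alters the inputs. They also allow periodic decay, applied to values and credits alike. The other results concern the table without decay. All comparisons hold the trajectory and inputs fixed, so they do not measure the effect of evictions on exploration or consolidation.

For general signed inputs, forgetting bounds the deviation from an unbounded table (Lemma A.3) but need not be proportional to it. The lower bounds in Theorems 5.1(c) and 5.2 use many bins. The sum over several tables, the mixing between slots and the bin-average initialization of [1] remain to be analyzed, as does the optimal randomized ratio. We have not tested the rule empirically.

## A Appendix

We use one external result.

**Theorem A.1 (Sleator & Tarjan [9]).** *Let $c<k/(k-h+1)$. For every deterministic paging algorithm with $k$ slots, there are request sequences on which its number of misses exceeds $c$ times the offline optimum with $h$ slots by an arbitrarily large amount.*

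### A.1 Conservation

Let $T_t$ be the linear part of (1). It replaces $x(S_t)$ by $(1-\alpha)x(S_t)+\alpha\gamma x(S_{t+1})$ and fixes all other entries. For finitely supported $x$, define
$$M_t(x)=\sum_s x(s)-\alpha\gamma\,x(S_t).$$
All weights in $M_t$ are positive. Evictions and rent at step $t$ never touch $S_t$, so they only change entries of weight one.

**Lemma A.2.** *If $S_{t+1}\ne S_t$, then*
$$M_{t+1}(T_tx)=M_t(x)-x(S_t)/H,\qquad M_{t+1}(|T_tx|)\le M_t(|x|)-|x(S_t)|/H.$$
*In all cases, $M_{t+1}(|T_tx|)\le M_t(|x|)$ and $M_{t+1}((T_tx)^+)\le M_t(x^+)$.*

*Proof.* The sum of the entries changes by $\alpha\gamma x(S_{t+1})-\alpha x(S_t)$. If $S_{t+1}\ne S_t$, the entry at $S_{t+1}$ is unchanged, so
$$M_{t+1}(T_tx)=\sum_sx(s)-\alpha x(S_t)=M_t(x)-x(S_t)/H.$$
If $S_{t+1}=S_t$, then $M_{t+1}=M_t$ and one entry is multiplied by $1-1/H\in[0,1)$. The inequalities follow because $T_t$ has nonnegative coefficients, so that $|T_tx|\le T_t|x|$ and $(T_tx)^+\le T_t(x^+)$. ∎

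**Lemma A.3.** *Suppose $S_{t+1}\ne S_t$ for all $t$, and fix a schedule with at most $k$ slots per bin.*

*(i) If $w^\infty$ is the table without evictions, then $\sum_{t<n}|w_t(S_t)-w_t^\infty(S_t)|\le HF$.*

*(ii) If the rewards are noise-free, $0\le e\le1$ and $g_t\ge0$, then $|E(e)-HF|\le H(kB+1)$.*

*(iii) For any rewards, $|U-HF_{\rm unif}|\le H(kB+1)$, where $F_{\rm unif}$ is the forgetting of the schedule on uniform inputs.*

*Proof.* (i) The quantity $M_t(|w-w^\infty|)$ starts at zero and is nonnegative. Evictions raise it by at most $F$ in total. Update $t$ lowers it by at least $|w_t(S_t)-w_t^\infty(S_t)|/H$.

(ii) Here $g_t=e(S_t)-\gamma e(S_{t+1})$, and induction gives $0\le w_t\le e$. Hence $E(e)=\sum_{t<n}(e-w_t)(S_t)$. Summing the identity of Lemma A.2, with inputs and evictions included, gives
$$M_n(w_n)=\alpha\sum_{t<n}g_t-\frac1H\sum_{t<n}w_t(S_t)-F.$$
Also, $\sum_{t<n}g_t=(1-\gamma)\sum_{t<n}e(S_t)+\gamma(e(S_0)-e(S_n))$. Therefore
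$$\boxed{E(e)=HF+HM_n(w_n)-\frac{\gamma}{1-\gamma}\big(e(S_0)-e(S_n)\big).}$$
Now use $0\le M_n(w_n)\le kB$ and $\gamma/(1-\gamma)\le H$.

(iii) The difference $u$ starts at $e$. Each update applies $T_t$ to it, and evicting $s$ resets $u(s)$ to $e(s)$. So $u_t$ is linear in $e$, with nonnegative coefficients that do not depend on the rewards. Hence $U=E(\mathbf 1)$, and we may apply (ii) with $e=\mathbf 1$. ∎

### A.2 The credit rule

**Lemma A.4.** *The upper bounds in Theorem 5.1(a) and (b) hold.*

*Proof.* Let $\Gamma$ be the sum of the rents $\Delta$ over all evictions. Fix any schedule with $h$ slots, with table $y$ and forgetting $F_y$. In each step, let this comparator perform its Put first. The vectors $w,z,y$ receive the same inputs, so an update applies $T_t$ to their differences. By Lemma A.2, updates raise none of the three potentials below. Each potential starts at zero and is nonnegative.

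**Rent pays for forgetting.** Consider $M_t(|w-z|)$. A rent $\Delta$ raises it by at most $k\Delta$. The victim $s$ then has $z(s)=0$, so its eviction lowers the potential by $|w(s)|$. Hence
$$F\le k\Gamma.$$

**Counting shared entries.** When rent is charged, the comparator's bin contains $S_{t+1}\notin C$. If $S_t$ lies in another bin, then $|C|=k$ and the comparator holds at most $h-1$ members of $C$. Otherwise $|C|=k-1$, and the comparator, which also holds $S_t$, has at most $h-2$ of them. In both cases, at least $k-h+1$ members of $C$ are absent from the comparator and at most $h-1$ are present.

**One-sided inputs.** By symmetry assume $g_t\ge0$, so that $z,y\ge0$. Consider $M_t((z-y)^+)$. The comparator's evictions raise it by at most $F_y$ in total. Rent lowers it by $\Delta$ at each absent member of $C$, where $y=0$, and raises it nowhere. Evicting a zero credit leaves it unchanged. Hence $(k-h+1)\Gamma\le F_y$.

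**Arbitrary inputs.** Consider $M_t(|z-y|)$. The same argument applies, except that rent may raise the potential by $\Delta$ at each present member of $C$. Hence $(k-2h+2)\Gamma\le F_y$. ∎

Decay multiplies all three potentials by a factor in $[0,1]$, so the proof also covers it.

The lower bounds use a *hub* $o=S_0$, the only visited state in its bin. On uniform inputs, all values lie in $[0,1]$. A round trip $o,p,o$ multiplies $\max\{1-w(o),1-w(p)\}$ by at most $1-1/H$. Given $\eta>0$, a fixed number of round trips therefore ensures $w(p)\ge1-\eta$. We call this *rehearsing* $p$.

**Lemma A.5.** *On uniform inputs, no deterministic rule has ratio below $k/(k-h+1)$.*

*Proof.* Identify pages with the states of one bin other than the hub's, and replace each page request by a rehearsal. An eviction rule then defines a paging algorithm. Every evicted value lies in $[1-\eta,1]$, for every schedule, and the numbers of evictions and misses differ by at most $k$. Apply Theorem A.1 and let $\eta\to0$. ∎

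### A.3 The threshold at twice the memory

Let $\gamma>0$ and put $j=k-h+1$, so that $1\le j\le k-1$ and $2j-k=k-2h+2$. Fix positive integers $N,L,m$, and set
$$\pi_i=\alpha(1-\alpha)^{i-1}\quad(1\le i\le m),\qquad \beta=\Big(\gamma\sum_i\pi_i\Big)^2.$$
Then $\beta\le\gamma^2$, and $\beta\to\gamma^2$ as $m\to\infty$.

**A game on bits.** There are initially $N$ *registers* of weight one. An online player and an offline player each hold a bit for every register, initially zero. Each of $L$ rounds proceeds as follows.

1. An adversary groups registers into disjoint $k$-tuples, called *tests*, and drops the rest. It announces a target bit for each tested register.
2. In each test, the online player overwrites at least one of its bits with the target. The offline player, who knows the whole game, overwrites exactly $j$. A player pays the register's weight whenever its bit changes.
3. Each tested register of weight $\mu$ is replaced by $m^2$ children of weights $\mu\gamma^2\pi_i\pi_{i'}$. They inherit both players' bits and have total weight $\beta\mu$.

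All registers remaining at the end are dropped. Let $W$ be the total weight tested and $W'$ the total weight dropped.

**Lemma A.6.** *With sufficiently many bins, the game can be simulated any number of times in succession, with $|g_t|\le1/\alpha$. The states and inputs depend only on the adversary's announcements. Every rule with $k$ slots acts as an online player and forgets at least its cost. Any offline plays are realized by a schedule with $h$ slots whose forgetting exceeds their cost by at most $W'+2(1-\alpha)^mW$ per game.*

*Proof.* Inputs are zero unless specified. Consecutive states will always lie in different bins, so every resident of a full bin is eligible for eviction.

**Pouring a value.** To *pour* a state $a$ into new states $s_1,\dots,s_m$ in other bins, walk
$$o,\ s_1,\ a,\ s_2,\ a,\ \dots,\ s_m,\ a,\ o.$$
Suppose that initially $w(o)=0$ and $w(a)=x$, where $x=0$ if $a$ is absent. No other state enters the bin of $a$, so $a$ is not evicted during the walk. The step from $s_i$ to $a$ sets $w(s_i)=\alpha\gamma w(a)$. Each step leaving $a$ multiplies $w(a)$ by $1-\alpha$.

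Thus $s_i$ receives $\gamma\pi_ix$, the state $a$ retains $(1-\alpha)^mx$, and $w(o)$ stays zero. An input on the step from $s_i$ to $a$ adds any chosen constant to $w(s_i)$ in every table.

**Encoding the bits.** Each register is a new state. The registers of a test share a bin that is reserved for that test during the game. Each dropped register has its own bin and a nominal target of zero.

A register with weight $\mu$ and target $\tau$ will be created with value $\mu(b-\tau)$ in the table of a player whose bit is $b$. For an initial register $s$, this is done by the walk $o,s,o$ with input $-\tau/\alpha$ on the second step. Evicting a register sets its value to zero and forgets $\mu|b-\tau|$. This is exactly an overwrite.

**Playing a round.** Once all registers of the round exist, do the following for each test. Walk $o,q,o$, where $q$ is a new state in the test's bin. Then pour each of the $k$ registers, in a fixed order, into $m$ intermediate states with bins of their own. A register counts as overwritten if it is evicted before it is poured. Since $q$ and the $k$ registers do not fit together, the online rule overwrites at least one.

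After all tests, the bits are settled and the adversary announces the next round. Pour each intermediate state into $m$ children. To a child of weight $\mu'$ and target $\tau'$, whose parent had target $\tau$, add $\mu'(\tau-\tau')$. Its value is
$$\mu'(b-\tau)+\mu'(\tau-\tau')=\mu'(b-\tau'),$$
as required.

**The offline schedule.** In a test's bin, let $A$ be the $h-1$ registers that the offline player does not overwrite. Always evict a resident outside $A$. After $q$ enters, the bin holds exactly $A\cup\{q\}$, so precisely the other $j$ registers have been overwritten. The set $A$ remains resident during pouring.

Every other eviction removes a state that is never visited again. Such a state is some $q$, whose value is zero, a dropped register, or a state already poured. Their absolute values total at most $W'+2(1-\alpha)^mW$. Later games use new states in the same bins, and the number of bins needed depends only on $N,L,m$. ∎

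**Lemma A.7.** *The deterministic bound in Theorem 5.1(c) holds.*

*Proof.* The adversary always chooses the target opposite to the online bit. Let $X$ be the online cost of one game, which is then the total weight that the online player overwrites.

**Blocks.** We partition the registers into ordered lists called *blocks*, initially singletons. Each block carries $k$ offline plays, indexed by $\omega\in\mathbb Z_k$, for the tests involving its registers' ancestors. Different blocks concern disjoint sets of tests. All blocks in a round have the same list of weights.

For position $i$ in a block, let $J_i\subseteq\mathbb Z_k$ be the set of plays whose bit differs from the online bit. We maintain that $J_i$ is a cyclic interval, initially empty. The list $(J_i)_i$ is the block's *pattern*.

**Merging.** In each round, group blocks with equal patterns into $k$-tuples $\mathcal B_0,\dots,\mathcal B_{k-1}$, dropping at most $k-1$ blocks per pattern. For each $i$, the $i$-th registers of these $k$ blocks form a test. Choose a cyclic interval $I_i$ of length $j$ that contains $J_i$ or is contained in it.

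The merged play $\omega$ follows play $\omega+r$ on the history of $\mathcal B_r$. In test $i$, it overwrites the register from $\mathcal B_r$ exactly when $\omega+r\in I_i$. This makes $j$ overwrites, and an overwrite is free when $\omega+r\in J_i$. Summed over all $\omega$, a register of weight $\mu$ therefore costs
$$\mu\,(j-|J_i|)^+.\tag{2}$$
Its new disagreement set is $(I_i\cup J_i)-r$ if the online player leaves it alone, and the complement of that set otherwise. Both are cyclic intervals. The children of all $k$ blocks, listed in a fixed order, form the merged block.

**Offline cost.** The first round contributes at most $jN$ to (2). By induction, every later interval has length $j$ or $k-j$. If $2j\le k$, both lengths are at least $j$, and nothing more is paid. If $2j>k$, then always $|I_i\cup J_i|=j$. Only children of registers overwritten by the online player then contribute, each at $2j-k$ times its weight. These children have total weight at most $\gamma^2X$.

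Every block is eventually merged or dropped. Using play $\omega$ on every dropped block gives a play of the whole game. Averaging over $\omega$, some play costs at most
$$\frac{jN+\gamma^2(2j-k)^+X}{k}.\tag{3}$$

**Choice of parameters.** The number of patterns and the weight of a block are bounded in terms of $k,L,m$. The total weight dropped before the end is therefore at most a constant $K$ independent of $N$. The weight tested in round $\ell=0,\dots,L-1$ lies between $N\beta^\ell-K$ and $N\beta^\ell$, and $W'\le K+N\beta^L$. Given $\eta\in(0,1)$, choose $L,m$ and then $N$ so large that
$$W\ge\frac{(1-\eta)N}{1-\gamma^2},\qquad W'+2(1-\alpha)^mW\le\eta N.\tag{4}$$

The registers of a test have equal weights, so $X\ge W/k$. Hence $N\le k(1-\gamma^2)X/(1-\eta)$. By (3), (4) and Lemma A.6, the offline forgetting attributable to this game is at most
$$\boxed{\left[\frac{(j+k\eta)(1-\gamma^2)}{1-\eta}+\gamma^2\frac{(2j-k)^+}{k}\right]X.}$$
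Since $X$ is bounded away from zero, repeating the game overcomes any additive constant. Let $\eta\to0$. ∎

**Lemma A.8.** *The randomized bound in Theorem 5.1(c) holds.*

*Proof.* Here $2j\le k$. Take $N=k^L$ and merge blocks in fixed $k$-tuples, dropping nothing until the end. Tests are formed position by position, as before. For large $L$ and $m$, (4) holds.

**Random targets.** Give each register a reference bit $\sigma$, initially zero. When $\mathcal B_0,\dots,\mathcal B_{k-1}$ merge into $\mathcal B$, draw independent uniform bits $\xi_0,\dots,\xi_{k-1}$. A register in $\mathcal B_r$ gets the target $\sigma\oplus\xi_r$. Its children get the reference bit $\sigma\oplus\xi_r\oplus\mathbf 1[r\ge j]$. None of this depends on the online player.

**Online cost.** The targets of a test are uniform and independent of the bits that the online player brings into the round. With probability $2^{-k}$ all of them differ from those bits, and the player must pay. Hence $\mathbb EX\ge2^{-k}W/k$.

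**Offline cost.** Set $c=0$ for the final block. Working backwards, define
$$c(\mathcal B_r)=c(\mathcal B)\oplus\xi_r\oplus\mathbf 1[r\ge j].$$
The *preferred bit* of a register is its reference bit plus the value $c$ of its block, modulo two. A child has the same preferred bit as its parent.

In $\mathcal B_r$, the target equals the preferred bit exactly when $c(\mathcal B)=\mathbf 1[r\ge j]$. This holds for $j$ or for $k-j\ge j$ values of $r$. The offline player can therefore make all its overwrites with preferred bits. Its bit then changes at most once along each line of descent. Children together weigh no more than their parent, so it pays at most $N$.

By (4) and Lemma A.6, each game contributes at most $(1+\eta)N$ to the offline forgetting. It contributes at least $(1-\eta)N/(k2^k(1-\gamma^2))$ to the expected online forgetting. Repeat the game independently, average the competitive inequality over the random sequence, and let $\eta\to0$. ∎

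### A.4 Proof of Theorem 5.2

On uniform inputs, every evicted value lies in $[1/H,1]$. Indeed, every resident other than $S_t$ has been updated since its insertion, and an update produces a value of at least $\alpha(1-\gamma)$.

**Upper bound.** Let $w$ be the LRU table and $y$ a comparator with $h$ slots, which evicts first in each step. Call an LRU eviction *shared* if the comparator holds the victim.

Consider $M_t((w-y)^+)$. Only the comparator's evictions raise it, by at most $F_y$ in total. An unshared eviction of $s$ lowers it by $w(s)$. Unshared evictions therefore forget at most $F_y$.

To count shared evictions, consider the pairs $(a,b)$ of LRU residents of a common bin such that $a$ is less recent than $b$, and the comparator holds $a$ but not $b$. Initially there are none.

- A comparator eviction creates at most $h-1$ pairs.
- A shared eviction destroys at least $k-h+1$ pairs. The victim is the oldest of $k$ residents. The comparator holds at most $h-1$ of these, because it needs a slot for $S_{t+1}$.
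- Making $S_{t+1}$ resident in both tables and most recent creates no pair, and neither does an unshared eviction.

The comparator makes at most $HF_y$ evictions. There are thus at most $(h-1)HF_y/(k-h+1)$ shared evictions, and each forgets at most 1.

**Lower bound.** Use the hub and $D\ge2$ further bins. In each of these, choose $h-1$ *regular* states and $k-h+2$ *passing* states. Repeat the following tour, always in the same order. First rehearse every regular state. Then leave the hub, visit every passing state once while cycling through the $D$ bins, and return to the hub.

The comparator keeps the regular states and uses the remaining slot of each bin for passing states. Each passing state is inserted afresh. Except for the last one in the tour, its successor has value zero, so it is later evicted with value $1/H$. The comparator forgets at most $D(k-h+2)/H+1$ per tour.

Under LRU, each bin sees $k+1$ states in cyclic order, so after the first tour each state is evicted once per tour. Regular states are evicted with value at least $1-\eta$. The ratio is therefore at least
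$$\frac{D\big[(h-1)(1-\eta)+(k-h+2)/H\big]}{D(k-h+2)/H+1}.$$
Let $D\to\infty$ and $\eta\to0$. ∎

### A.5 Proof of Corollary 5.3

For (a) and (b), Lemma A.3(ii) and (iii) identify the error of every schedule with $H$ times its forgetting, up to $O(1)$. Apply Theorems 5.1(a) and 5.2. Their lower bounds apply too, because the sequences used never repeat a state consecutively, and uniform inputs arise from noise-free rewards with $e=\mathbf 1$.

For (c), consider $M_t(|z-e|)$, which is initially at most $\|e\|_1$. When rent is charged, $|C|\ge k-1$, and $e$ is nonzero on at most $(k-1)/2$ members of $C$. Rent raises the potential by at most $\Delta$ on each of those, and lowers it by $\Delta$ on each of the others. So rent never increases the potential, and evicting a zero credit does not change it.

Put $\delta_t=R_{t+1}+\gamma v(S_{t+1})-v(S_t)$. An update maps $z-e$ to $T_t(z-e)+\alpha\delta_t\mathbf 1_{S_t}$. By Lemma A.2, the potential changes by at most
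$$\alpha|\delta_t|-|(z_t-e)(S_t)|/H.$$
Summing over $t$ and multiplying by $H$ gives the claim. ∎
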